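# Score Errors Stay at Their Own Noise Level: A Sharp Accumulation Law for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, how strongly a score error made at one noise level can affect the output of the reverse SDE at another. For Gaussian data the answer is explicit. We prove that it holds for every data distribution in every dimension: the influence of an error decays exponentially with distance in log-SNR, in both directions. No curvature bound, functional inequality or moment condition is needed. Errors measured along the sampler may be arbitrarily large. For errors measured in the training norm, the law holds outside an event whose probability is quadratic in the error. We obtain dimension-free Wasserstein bounds for Gaussian mixtures up to reweighting, and a $W_1$ bound for arbitrary data with optimal dimension dependence. We also show that the reverse SDE is first-order optimal at every data distribution for regular error profiles, and we characterize the loss weightings that the generated distribution inherits.

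## 1. Introduction

A diffusion model removes Gaussian noise gradually, guided by a learned estimate of the score (Ho et al., 2020; Song et al., 2021b). The estimate has an error $\varepsilon_t$ that varies greatly with the noise variance $t$. The standard analysis bounds the KL error of the output by $\frac12\int\varepsilon_t^2\,dt$ (Song et al., 2021a; Chen et al., 2023). This holds for all data, but it pools all levels into one number. That number is infinite if the noise-prediction error $\sqrt t\,\varepsilon_t$ stays bounded away from zero as $t\to0$.

He et al. (2026) asked which levels matter. They attach to each level a gain built from Hessians of the log-density. The gain is explicit for Gaussian data, and for mixtures it requires a dimension-dependent correction. For general data and a fine grid, their gain from level $t$ to a final level $\delta$ is at least of order $(t/\delta)^d$. They leave open the treatment of singular data, the link with training schedules, and whether log-SNR is the right coordinate for accumulation.

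Other work discounts errors at high noise under structural assumptions. Yang & Wibisono (2022) and Dupuis et al. (2026) use log-Sobolev inequalities or regularity of the network. Closest to us, Giapitzakis et al. (2026) bound the error of a test statistic through a Poincaré-type constant, up to a quadratic remainder, for an error that is uniform in time. Guo et al. (2026) derive first-order response identities and observe that different sampling stages affect different spatial frequencies. These results do not give gains that are independent of the data and the network.

Such gains exist once the output is measured in the same way as the network. Let $p$ be the data law and $\hat p$ the generated law. Add noise of variance $v$ to both, and let $\hat\varepsilon_v$ be the $L^2$ distance between their *exact* scores. This profile splits the sampling error by resolution, since the KL divergence between the two smoothed laws is $\frac12\int_v^\infty\hat\varepsilon_t^2\,dt$. With both profiles averaged over octaves, we prove

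$$
\hat\varepsilon_v\ \le\ C\int_0^\infty\frac{\varepsilon_t}{v+t}\,dt. \tag{1}
$$

Our contributions are the following.

- **A universal law.** Inequality (1) holds for every $p$, with an absolute constant. Gaussian data attain it up to a constant at each level and for each profile (Theorem 3.8 and Proposition 3.5).
- **Wasserstein bounds.** For Gaussian mixtures, the output is close to a reweighted mixture, with no dependence on dimension, separation or number of components (Theorem 3.6). For arbitrary data, the gain in $W_1$ is $O(\sqrt d)$, and this is optimal (Theorem 3.10).
- **Optimality at every distribution.** For regular profiles, no algorithm that is correct on exact scores beats the reverse SDE by more than a constant factor and a quadratic remainder (Theorem 4.1).
- **Loss weightings.** A weighted error bound passes from the network to the output for all data exactly when it does so for Gaussians. For the flow matching weight, the best constant lies between $\pi^2/4$ and $3$ (Theorem 4.2).

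The proof reads the sampler in the direction of increasing noise. In that direction it is a Brownian motion with an almost optimal control, and no Hessian appears.

## 2. Preliminaries

**Forward Process** Let $p$ be any probability measure on $\mathbb R^d$. Write $N_t=\mathcal N(0,tI_d)$ and $\nu_t=\nu*N_t$ for any law $\nu$. The forward process $X_t$ is a Brownian motion started from $p$, so $X_t\sim p_t$. The VE and VP processes are deterministic rescalings of $X$ in space and time, and $-\log t$ is the log-SNR.

**Reverse Process** For $0<t\le T$, a *sampler* is a process

$$
Y_t=Y_T+\int_t^T\big(\nabla\log p_r(Y_r)+e_r\big)\,dr+W_{T-t}. \tag{2}
$$

Here $W$ is a Brownian motion independent of $Y_T$, and the error $e$ is progressively measurable in the direction of sampling. We write $q(t)=\mathcal L(Y_t)$.

**Score Estimation** A learned score $s_\theta$ gives $e_t=s_\theta(Y_t,t)-\nabla\log p_t(Y_t)$. We compare exact scores through the relative Fisher information $\mathrm{FI}(\mu\|\nu)=\int|\nabla\log(\mu/\nu)|^2d\mu$. For $s\ge0$ with finite left side, de Bruijn's identity (Lemma B.1) reads

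$$
\mathrm{KL}(\nu_s\|p_s)=\frac12\int_s^\infty\mathrm{FI}(\nu_t\|p_t)\,dt. \tag{3}
$$

**Sampling Methods** Since $e$ may depend on the past, (2) includes the discrete scheme that freezes $s_\theta$ between grid points. Early stopping at level $\delta$ amounts to taking $p_\delta$ as the data. Wasserstein distances may equal $+\infty$, so no moments are assumed.

## 3. Main Results

For $t\le T$, let $\varepsilon_t^2=\mathbb E|e_t|^2$. We count initialization as an error made above level $T$. For $t>T$, set $q(t)=q(T)*N_{t-T}$ and $\varepsilon_t^2=\mathrm{FI}(q(t)\|p_t)$. This part vanishes if $Y_T\sim p_T$. For $j\in\mathbb Z$, put

$$
t_j=2^jT,\qquad a_j^2=\frac1{t_j}\int_{t_j}^{2t_j}\varepsilon_t^2\,dt.
$$

**Assumption 3.1** (Integrable error). $\mathrm{KL}(q(T)\|p_T)<\infty$ and $\sum_{j<0}t_ja_j<\infty$.

There is no smallness or Lipschitz condition, and $\int\varepsilon_t^2dt$ may diverge. The error is measured along the sampler, as in much of the Wasserstein literature (e.g., Gao et al., 2025). Training controls it under $p_t$ instead (see Beyler & Bach, 2025), and Section 3.4 treats that case.

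Assumption 3.1 is in force until Section 3.4. Under it, $q(t_j)$ converges weakly as $j\to-\infty$ (Theorem 3.8). The limit $\hat p$ is the generated law.

**Definition 3.2** (Output profile and accumulated error). Let $\hat\varepsilon_t^2=\mathrm{FI}(\hat p_t\|p_t)$, and define

$$
\hat a_j^2=\frac1{t_j}\int_{t_j}^{2t_j}\hat\varepsilon_t^2\,dt,\qquad
S_j=\sum_{k\in\mathbb Z}\min\Big(1,\frac{t_k}{t_j}\Big)a_k.
$$

If $\varepsilon_t\le\bar\varepsilon_t$ with $\bar\varepsilon$ non-increasing, as He et al. assume, then $S_j\le4\int_0^\infty\bar\varepsilon_t(t_j+t)^{-1}dt$. Thus $S_j$ is the discrete form of the integral in (1).

**Definition 3.3** (Steering length). For laws $\mu,\nu$ and $h>0$, let

$$
\ell_h(\mu,\nu)^2=2h\inf\ \mathbb E\,\mathrm{KL}\big(\mathcal L(Z\mid U)\,\big\|\,\mathcal N(U,hI_d)\big),
$$

where the infimum is over couplings of $U\sim\mu$ and $Z\sim\nu$. The *speed* of the sampler at level $j$ is

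$$
\beta_j=\ell_{t_j}\big(q(t_j),q(t_{j+1})\big)/t_j.
$$

This is a normalization of the Schrödinger bridge cost. The speed is the smallest root-mean-square drift that carries a Brownian motion from $q(t_j)$ to $q(t_{j+1})$ in time $t_j$. It is zero for an exact sampler.

**Lemma 3.4** (Error recursion). *For every $j$,*

$$
\beta_j\le\beta_{j+1}+\sqrt{3/2}\,a_j+\sqrt3\,a_{j+1},
\qquad\text{and hence}\qquad
\beta_j\le3\sum_{k\ge j}a_k.
$$

The recursion of He et al. has a curvature-dependent growth factor. Here the factor is one for all data. Table 1 lists the bounds that follow.

*Table 1. Bounds obtained from Lemma 3.4.*

| Data | Quantity | Result |
|---|---|---|
| Gaussian | Output profile | Can reach $S_j/8$ (Prop. 3.5) |
| Gaussian mixture | KL and $W_2$, up to reweighting | Dimension-free (Thm. 3.6) |
| Arbitrary | Output profile | At most $13S_j$ (Thm. 3.8) |
| Arbitrary | $W_1$ | Optimal gain $\sqrt d$ (Thm. 3.10) |

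All proofs are in Appendix A.

### 3.1. Gaussian Distribution

An elementary computation provides the benchmark.

**Proposition 3.5.** *Let $p=\mathcal N(0,vI_d)$, $Y_T\sim p_T$ and $e_t=\varepsilon_tu$ for a fixed unit vector $u$. Then*

$$
\hat p=\mathcal N(mu,vI_d),\qquad m=\int_0^T\frac v{v+t}\,\varepsilon_t\,dt,\qquad\hat\varepsilon_t=\frac m{v+t}.
$$

*If $v=t_j$ and $\varepsilon$ is constant on each octave, then $\hat a_j\ge S_j/8$.*

No bound valid for all data can therefore be smaller than $S_j/8$.

### 3.2. Gaussian Mixtures

Let $p=\sum_{m=1}^M\pi_mp^m$, where $p^m=\mathcal N(\mu_m,\Sigma_m)$ and $0\preceq\Sigma_m\preceq vI_d$. Errors at high noise can change the weights $\pi_m$. Their remaining effect is damped as it is for a single Gaussian.

**Theorem 3.6.** *Suppose $\int_0^T\varepsilon_t^2dt<\infty$. There are weights $\hat\pi$ such that $p^{\hat\pi}=\sum_m\hat\pi_mp^m$ satisfies, for every $j$ with $t_j\ge v$,*

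$$
\max\Big\{\mathrm{KL}(\hat p\|p^{\hat\pi}),\ \frac{W_2^2(\hat p,p^{\hat\pi})}{2v}\Big\}
\le\int_0^{2t_j}\varepsilon_t^2\,dt+36\,t_jS_j^2.
$$

*The same holds for any components with log-Sobolev constant at most $v$.*

*Remark 3.7.* The theorem covers small, intermediate and large separation at once. Suppose also, as He et al. do, that the score error is $L_t$-Lipschitz with $L^2(p_t)$ norm at most $\varepsilon_t^{\rm tr}$. Then

$$
\varepsilon_t\le\frac{\varepsilon_t^{\rm tr}}{\sqrt{\min_m\pi_m}}+L_t\Big((v+t)\int_t^\infty\varepsilon_r^2\,dr\Big)^{1/2}. \tag{4}
$$

Grönwall's inequality turns (4) into a bound on $\varepsilon_t$ that involves neither the dimension nor the separation.

### 3.3. General Distributions

The following is our main theorem.

**Theorem 3.8** (Accumulation law). *For every $d$, every probability measure $p$ on $\mathbb R^d$ and every sampler satisfying Assumption 3.1, the law $\hat p$ exists. For all $j\in\mathbb Z$,*

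$$
\hat a_j\le13\,S_j,\qquad W_2\big(\hat p_{t_j},\,q(t_j)\big)\le6\,t_jS_j. \tag{5}
$$

By Proposition 3.5, Gaussian data are the worst case for the first bound, up to an absolute constant. The second bound says that adding noise to the output approximately recovers the law the sampler passed through. Both apply to discrete and manifold data without early stopping.

*Remark 3.9.* In terms of the noise-prediction errors $\eta_j=\sqrt{t_j}\,a_j$ and $\hat\eta_j=\sqrt{t_j}\,\hat a_j$, the first bound reads

$$
\hat\eta_j\le13\sum_k2^{-|j-k|/2}\,\eta_k.
$$

Worst-case accumulation is thus a convolution in log-SNR, which confirms the coordinate suggested by He et al. If $\eta_k\le\eta$ at all levels, then $\hat\eta_j\le76\eta$ at all levels, however many there are. The theorem is also a distribution-free form of the coarse-to-fine principle. Late errors have little effect at coarse resolution, and early errors have little effect on the score at fine resolution.

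Without smoothing or reweighting, the dimension must enter.

**Theorem 3.10.** *For every $p$,*

$$
W_1(\hat p,p)\le(6\sqrt d+46)\sum_jt_ja_j.
$$

*Conversely, for every $d$ there are laws $p,p'$ with $W_1(p',p)\ge\sqrt d/112$ such that the exact sampler for $p'$, regarded as a sampler for $p$, has $\sum_jt_ja_j\le11$.*

*Remark 3.11.* For a non-increasing profile and $Y_T\sim p_T$, the bound is $O(\sqrt d\int_0^T\varepsilon_t\,dt)$. The gain does not grow at the data end. The proof uses the telescoping argument of Oko et al. (2023), who assume bounded data and a bounded network and lose logarithmic factors. Lemma 3.4 replaces those assumptions.

### 3.4. Extension to the Training Norm

Let the drift be $\hat s_t(Y)=s_\theta(Y_t,t)$, with $s_\theta$ bounded and Lipschitz in $x$ on compact subsets of $\mathbb R^d\times(0,T]$. Alternatively, let it be $\hat s_t(Y)=s_\theta(Y_\tau,\tau)$, where $\tau\ge t$ is the most recent point of a finite grid. If the process explodes or fails to converge, define its output arbitrarily. Measure the error along the forward process:

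$$
(\varepsilon_t^{\rm tr})^2=\mathbb E\,|\hat s_t(X)-\nabla\log p_t(X_t)|^2,\qquad
\mathcal E=\int_0^T(\varepsilon_t^{\rm tr})^2\,dt.
$$

For the frozen drift, this includes the discretization error.

**Theorem 3.12.** *Let $Y_T\sim p_T$ and $\mathcal E<\infty$. There is a law $\tilde p$ with*

$$
\mathrm{TV}(\hat p,\tilde p)\le4\mathcal E,\qquad\tfrac12\le d\tilde p/dp\le2,
$$

*that is generated by a sampler started from $p_T$ and satisfying Assumption 3.1 with $\varepsilon_t\le\sqrt2\,\varepsilon_t^{\rm tr}$. In particular, Theorems 3.6, 3.8 and 3.10 apply to $\tilde p$.*

*Remark 3.13.* The standard total variation bound has order $\sqrt{\mathcal E}$. The accumulation law therefore governs the whole first-order error. The remainder has the same order as that of Giapitzakis et al. (2026), and some exceptional event is unavoidable. For data $\mathcal N(0,1)$, the exact score of $(1-\theta)\mathcal N(0,1)+\theta\mathcal N(m,1)$ has $\mathcal E\le-2\log(1-\theta)$ for every $m$. Over a long horizon it still sends mass $\theta$ to the distant component.

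## 4. Samplers and Loss Weightings

**Can another sampler do better?** Fix a positive sequence $b=(b_j)$. Call a field $s$ *$b$-accurate for $p$* if

$$
\int_{t_j}^{2t_j}\|s(\cdot,t)-\nabla\log p_t\|_{L^2(p_t)}^2\,dt\le t_jb_j^2\quad\text{for all }j.
$$

Let $\rho(\mu,\nu)=\sup_{f\in\mathcal F}|\int f\,d(\mu-\nu)|$ for any class $\mathcal F$ of $[0,1]$-valued functions. Examples are total variation, truncated $W_1$, and the error in a single statistic. Define

$$
\omega(p,b)=\sup\{\rho(\nu,p):\ \text{the exact score of }\nu\text{ is }b\text{-accurate for }p\}.
$$

Every algorithm that is correct on exact scores has worst-case error at least $\omega(p,b)$ at $p$. Moreover, for each $\nu$ in the supremum, any algorithm errs by at least $\rho(\nu,p)/2$ on $p$ or on $\nu$, because one input is valid for both.

**Theorem 4.1** (Optimality at every distribution). *Suppose $\sum_k\min(1,t_k/t_j)\,b_k\le Rb_j$ for all $j$. For every $p$ and every $b$-accurate $s_\theta$ as in Section 3.4, the reverse SDE started from $p_T$ satisfies*

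$$
\rho(\hat p,p)\le52R\,\omega(p,b)+4\sum_{j<0}t_jb_j^2.
$$

The hypothesis holds with $R=4/\gamma$ if $t_j^\gamma b_j$ is non-increasing and $t_j^{1-\gamma}b_j$ is non-decreasing, for some $0<\gamma\le\frac12$. The first condition is the monotonicity of He et al. with a power margin. For such profiles, correctors and restarts can improve the first-order guarantee only by a constant factor. This holds at each $p$ separately, whereas the lower bound of Giapitzakis et al. concerns the worst law in a class.

**Which weightings does the output inherit?** For a weight $w>0$, let $C(w)$ be the least constant such that

$$
\int_0^\infty w(t)\,\hat\varepsilon_t^2\,dt\le C(w)\int_0^\infty w(t)\,\varepsilon_t^2\,dt
$$

for all $d$, $p$, $T$ and samplers satisfying Assumption 3.1. The Girsanov bound is the case $w=1$. By Proposition 3.5, Gaussian data with spatially constant errors require the constant

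$$
G(w)=\sup_{v>0}\ v^2\int_0^\infty\frac{w(t)\,dt}{(v+t)^2}\int_0^\infty\frac{dt}{w(t)(v+t)^2}.
$$

**Theorem 4.2.** *Suppose $w(s)\le\Delta\,w(t)$ whenever $s/t\in[\frac12,2]$. For an absolute constant $c$,*

$$
G(w)\le C(w)\le c\,\Delta^2G(w).
$$

*In particular, $C(t^\alpha)<\infty$ if and only if $|\alpha|<1$. For $0<\alpha<1$,*

$$
\Big(\frac{\pi\alpha}{\sin\pi\alpha}\Big)^2\le C(t^\alpha)\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^{2\alpha}. \tag{6}
$$

Flow matching with linear paths and uniform times has weight $\frac12t^{1/2}$. For this weight, (3) and (6) give

$$
\int_0^\infty\mathrm{KL}\big(\hat p*N_{r^2}\,\big\|\,p*N_{r^2}\big)\,dr\ \le\ 3\int_0^\infty\tfrac12t^{1/2}\varepsilon_t^2\,dt.
$$

The integral on the right is the squared velocity error along the SDE sampler. Kingma & Gao (2023) interpret monotone weightings as evidence bounds for noised data. Those bounds concern the intermediate laws $q(t)$, while this one concerns the final output.

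## 5. Conclusion

For the reverse SDE, arbitrary data transmit score errors between noise levels no more strongly than Gaussian data do, up to an absolute constant. Curvature and dimension play no role in this law. It yields Wasserstein bounds, identifies profiles for which the sampler is first-order optimal, and determines the loss weightings that carry over to the output.

**Future Work.** Our constants are not optimized, and the gap in (6) is open. In the training norm, our results for general data are informative only when $\mathcal E$ is small. The probability-flow ODE would need further assumptions, since a uniformly small score error does not control its total variation error (Li et al., 2024).

## Impact Statement

This work is mathematical and introduces no models or datasets.

## A. Proof of Main Results

Write $D(t)=\mathrm{KL}(q(t)\|p_t)$, $\Phi(t)=\mathrm{KL}(\hat p_t\|p_t)$, $D_j=D(t_j)$, $\Phi_j=\Phi(t_j)$ and $A_j=\sum_{k\ge j}a_k$. By (3), $\sum_{k\ge0}t_ka_k^2=2D(T)$. Hence $A_j$ and $S_j$ are finite, and $D(t)\to0$ as $t\to\infty$. Extend $Y$ to $t>T$ by adding an independent Brownian motion to $Y_T$.

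*Proof of Lemma 3.4.* For all $0<s<t$,

$$
\mathrm{KL}\big(\mathcal L(Y_s,Y_t)\,\big\|\,\mathcal L(X_s,X_t)\big)\le D(t)+\frac12\int_s^t\varepsilon_r^2\,dr. \tag{7}
$$

For $t\le T$ this is the chain rule and Lemma B.2(i). For $s\ge T$ the left side is $D(s)$, and (3) gives equality. For $s<T<t$, data processing reduces to the pair $(s,T)$, and $D(T)=D(t)+\frac12\int_T^t\varepsilon_r^2dr$. In particular, $D$ is finite on $(0,\infty)$.

Now apply the chain rule in the other order. The left side of (7) equals $D(s)+K(s,t)$, where

$$
K(s,t)=\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_t\mid Y_s)\,\big\|\,\mathcal N(Y_s,(t-s)I_d)\big).
$$

Together with Lemma B.3(a), this gives

$$
2\big(D(t)-D(s)\big)\le\frac{\ell_{t-s}(q(s),q(t))^2}{t-s}\le2K(s,t)\le2\big(D(t)-D(s)\big)+\int_s^t\varepsilon_r^2\,dr. \tag{8}
$$

So the sampler steers between its own marginals almost optimally, with an excess cost that depends only on the errors in $[s,t]$.

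The recursion is trivial unless $\beta_j>\beta_{j+1}$. In that case, apply the upper bound of (8) on two adjacent octaves:

$$
t_j(\beta_j^2+2\beta_{j+1}^2)\le2(D_{j+2}-D_j)+t_j(a_j^2+2a_{j+1}^2).
$$

The lower bound of (8) on their union, with Lemma B.3(d), gives

$$
2(D_{j+2}-D_j)\le\tfrac13t_j(\beta_j+2\beta_{j+1})^2.
$$

Combining the two yields $\frac23(\beta_j-\beta_{j+1})^2\le a_j^2+2a_{j+1}^2$, which proves the recursion. To sum it, use $\beta_j=0$ for $j\ge0$ and $\sqrt{3/2}+\sqrt3<3$. ∎

*Proof of Proposition 3.5.* Couple $Y$ with the exact reverse process, using the same start and the same noise. Their difference is $m_tu$, where $m_T=0$ and $m_t'=m_t/(v+t)-\varepsilon_t$. Solving gives $m_0=m$, and the formula for $\hat\varepsilon_t$ follows.

For $v=t_j$ we have $\hat a_j=m/(\sqrt6\,v)$ and

$$
\frac mv\ge\sum_k\frac{t_ka_k}{t_j+2t_k}\ge\frac{S_j}3.
$$

Finally, $3\sqrt6<8$. ∎

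*Proof of Theorem 3.8.* Put $V_j=\sum_{i<j}t_i\beta_i$. By Lemma 3.4,

$$
V_j\le3\sum_ka_k\sum_{i\le\min(k,j-1)}t_i=6\,t_{j-1}S_{j-1}. \tag{9}
$$

Note that $S_j$ is non-increasing in $j$, while $t_jS_j$ is non-decreasing.

*Existence and the Wasserstein bound.* Lemma B.3(b) gives $W_2(q(t_i)*N_{t_i},q(t_{i+1}))\le t_i\beta_i$. Hence

$$
W_2(q(t_i),q(t_{i+1}))\le\sqrt{dt_i}+t_i\beta_i.
$$

This is summable as $i\to-\infty$, so $q(t_i)$ has a weak limit $\hat p$.

Convolution does not increase $W_2$, so $W_2(q(t_i)*N_{t_j-t_i},q(t_j))\le V_j$ for $i<j$. Letting $i\to-\infty$ and using lower semicontinuity,

$$
W_2(\hat p_{t_j},q(t_j))\le V_j\le6t_jS_j. \tag{10}
$$

*Comparison of the two entropies.* By (10) and Lemma B.3(c),

$$
\ell_{t_j}\big(q(t_j),\hat p_{t_{j+1}}\big)\le V_j,\qquad
\ell_{t_j}\big(\hat p_{t_j},q(t_{j+1})\big)\le V_j+t_j\beta_j=V_{j+1}.
$$

Lemma B.3(a) then gives, for every $j$,

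$$
\Phi_{j+1}\le D_j+\frac{V_j^2}{2t_j},\qquad D_{j+1}\le\Phi_j+\frac{V_{j+1}^2}{2t_j}. \tag{11}
$$

In particular, $\Phi$ is finite on $(0,\infty)$. Both entropies appear in (11) with coefficient one, so errors from distant levels cancel when we take differences.

*The profile.* Use (3), then the first part of (11) at $j-1$ and the second at $j+1$:

$$
t_j\hat a_j^2=2(\Phi_j-\Phi_{j+1})\le2(D_{j-1}-D_{j+2})+\frac{V_{j-1}^2}{t_{j-1}}+\frac{V_{j+2}^2}{t_{j+1}}.
$$

By (7), the first term on the right is at most

$$
t_j\big(\tfrac12a_{j-1}^2+a_j^2+2a_{j+1}^2\big)\le2t_jS_j^2.
$$

By (9), $V_{j-1}\le6t_jS_j$ and $V_{j+2}\le12t_jS_j$. Each of the other two terms is therefore at most $72t_jS_j^2$. Thus $\hat a_j^2\le146S_j^2$. ∎

*Proof of Theorem 3.6.* Lower semicontinuity of KL and (7) give

$$
\Phi(0)\le D_{j+1}+\frac12\int_0^{2t_j}\varepsilon_t^2\,dt<\infty.
$$

By (9) and (11),

$$
\Phi(0)-\Phi(t_j)\le\frac12\int_0^{2t_j}\varepsilon_t^2\,dt+18t_jS_j^2. \tag{12}
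$$

Let $f=d\hat p/dp$, $\hat\pi_m=\pi_m\int f\,dp^m$ and $\hat p^m\propto fp^m$, omitting components with $\hat\pi_m=0$. Then $\hat p=\sum_m\hat\pi_m\hat p^m$. Set

$$
\Psi(t)=\sum_m\hat\pi_m\mathrm{KL}(\hat p_t^m\|p_t^m).
$$

The chain rule and data processing give $\Phi(t)\le\mathrm{KL}(\hat\pi\|\pi)+\Psi(t)$, with equality at $t=0$. Therefore $\Psi(0)-\Psi(t)\le\Phi(0)-\Phi(t)$.

Each $p_t^m$ has log-Sobolev constant at most $v+t$, that is, $\mathrm{KL}(\cdot\|p_t^m)\le\frac{v+t}2\mathrm{FI}(\cdot\|p_t^m)$. By (3), $\Psi'\le-\Psi/(v+t)$ almost everywhere. Hence $\Psi(t_j)\le\frac v{v+t_j}\Psi(0)\le\frac12\Psi(0)$, and $\Psi(0)$ is at most twice the right side of (12).

Convexity gives $\mathrm{KL}(\hat p\|p^{\hat\pi})\le\Psi(0)$. Each component satisfies $W_2^2(\cdot,p^m)\le2v\,\mathrm{KL}(\cdot\|p^m)$ (Otto & Villani, 2000), so $W_2^2(\hat p,p^{\hat\pi})\le2v\Psi(0)$.

To prove (4), apply the same decomposition to $q(t)$ and $p_t$. It produces a reweighted mixture $\nu\le p_t/\min_m\pi_m$ with

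$$
W_2^2(q(t),\nu)\le2(v+t)D(t)\le(v+t)\int_t^\infty\varepsilon_r^2\,dr.
$$

Apply the Lipschitz bound along an optimal coupling of $q(t)$ and $\nu$. ∎

*Proof of Theorem 3.10.* Assume $\sum_jt_ja_j<\infty$. Let $Y^{(j)}$ equal $Y$ at levels $t\ge t_j$. Below $t_j$, let it follow the conditional law of $X$ given $X_{t_j}=Y_{t_j}$.

On each octave this process satisfies (7), with $a_i$ replaced by zero for $i<j$. Its speeds vanish for large $i$. The proof of Lemma 3.4 uses nothing else about the sampler, so all its speeds are at most $3A_j$.

By (8), its costs satisfy $2K(t_i,t_{i+1})\le t_i(9A_j^2+A_j^2)$. Representing each coupling by a control as in Lemma B.2(iii) gives

$$
\|Y^{(j)}_{t_{i+1}}-Y^{(j)}_{t_i}\|_{L^2}\le\sqrt{dt_i}+4t_iA_j.
$$

Summing over $i\le j$, for both $k=j$ and $k=j+1$,

$$
\|Y_0^{(k)}-Y_{t_{j+1}}\|_{L^2}\le r_j:=4\sqrt{dt_j}+8t_jA_j.
$$

Let $\mu,\mu'$ be the laws of $(Y_0^{(k)},Y_{t_{j+1}})$ for these two values of $k$. By (7) and data processing,

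$$
H_j^2:=\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2\le\min\big(2,\mathrm{KL}(\mu\|\mu')\big)\le\min\big(2,\tfrac12t_ja_j^2\big).
$$

Let $f$ be bounded and $1$-Lipschitz, and put $F(x,y)=f(x)-f(y)$. The second marginals of $\mu$ and $\mu'$ agree, so Cauchy–Schwarz gives

$$
\big|\mathbb Ef(Y_0^{(j)})-\mathbb Ef(Y_0^{(j+1)})\big|=\Big|\int F\,d(\mu-\mu')\Big|\le2r_jH_j\le6\sqrt d\,t_ja_j+23\,t_jA_j.
$$

As $j\to\infty$, $\mathcal L(Y_0^{(j)})\to p$ because $D_j\to0$. As $j\to-\infty$, it tends weakly to $\hat p$ because $r_j\to0$. Sum over $j$, use $\sum_jt_jA_j=2\sum_jt_ja_j$, and take the supremum over $f$.

*Lower bound.* We use a soft-covering argument in the style of Wyner (1975). Draw $n=2^d$ independent points $\xi_i\sim N_1$, and let $\nu$ be uniform on the points $\pm\xi_i$. With $z=1/(1+t)$, Mehler's formula gives

$$
\mathbb E\,\chi^2(\nu_t\|N_{1+t})=\frac1n\Big[\frac{(1-z)^{-d}+(1+z)^{-d}}2-1\Big].
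$$

The bracket is a power series in $z^2$ with nonnegative coefficients and no constant term. It is at most $2^d$ at $z=\frac12$. The expectation is therefore at most $4z^2$ for $t\ge1$.

Take $p=\frac12(\nu+N_1)$ and $p'=\frac12(\nu+p)$. By convexity,

$$
\mathrm{KL}(p_t'\|p_t)\le\min\big\{\log2,\ \tfrac12\chi^2(\nu_t\|N_{1+t})\big\}.
$$

For the exact sampler of $p'$, (3) gives $t_ja_j^2\le2\,\mathrm{KL}(p'_{t_j}\|p_{t_j})$. Hence

$$
\mathbb E\sum_jt_ja_j\le\sum_{t_j<1}\sqrt{2t_j\log2}+\sum_{t_j\ge1}\frac2{\sqrt{t_j}}\le11.
$$

Fix a realization for which the sum is at most $11$. A ball of radius $\sqrt d/14$ has $N_1$-mass at most $(\sqrt e/14)^d\le8^{-d}$. The balls around the $2^{d+1}$ atoms thus cover mass at most $\frac12$. Testing with the distance to the support of $\nu$ gives $W_1(p',p)\ge\frac14\cdot\frac12\cdot\frac{\sqrt d}{14}$. ∎

*Proof of Theorem 3.12.* Work under the law $P$ of $X$, with the filtration running from $T$ down to $0$. Then $X$ solves (2) with zero error and a Brownian motion $B$. Put $e_t=\hat s_t(X)-\nabla\log p_t(X_t)$.

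Let $Z$ be the stochastic exponential of $\int\langle e,dB\rangle$, stopped when it first reaches $\frac12$ or $2$. Let $Z_*$ be its final value, and let $\tilde P=Z_*P$. By Girsanov's theorem, under $\tilde P$ the process $X$ is a sampler started from $p_T$. Its error is $e_t$ until the stopping time and zero afterwards.

Let $\tilde p$ be the law of $X_0$ under $\tilde P$. Since $\frac12\le Z_*\le2$, both the density bounds and $\varepsilon_t\le\sqrt2\,\varepsilon_t^{\rm tr}$ hold. Assumption 3.1 follows from $\mathcal E<\infty$ by Cauchy–Schwarz.

Run the original sampler from $X_T$ with the $\tilde P$-Brownian motion that drives $X$. By pathwise uniqueness, it agrees with $X$ unless stopping occurs. The function $\psi(z)=z-1-\log z$ is nonnegative and satisfies $z\le7\psi(z)$ at $z=\frac12$ and $z=2$. Therefore

$$
\mathrm{TV}(\hat p,\tilde p)\le\tilde P(\text{stop})\le7\,\mathbb E_P\psi(Z_*)=-7\,\mathbb E_P\log Z_*\le\tfrac72\mathcal E.\qquad∎
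$$

*Proof of Theorem 4.1.* We may assume that the remainder is finite. Take $\tilde p$ from Theorem 3.12, and let $f_t=\tilde p_t/p_t\in[\frac12,2]$. Theorem 3.8 and $p_t\le2\tilde p_t$ give

$$
\int_{t_j}^{2t_j}\|\nabla\log f_t\|_{L^2(p_t)}^2\,dt\le t_j(26Rb_j)^2.
$$

Let $\nu=(1-\theta)p+\theta\tilde p$ with $\theta=1/(52R)$. Then

$$
|\nabla\log(\nu_t/p_t)|=\frac{\theta f_t}{1-\theta+\theta f_t}\,|\nabla\log f_t|\le2\theta\,|\nabla\log f_t|.
$$

So the exact score of $\nu$ is $b$-accurate for $p$, and $\rho(\tilde p,p)=\rho(\nu,p)/\theta\le52R\,\omega(p,b)$. Finally, $\rho(\hat p,\tilde p)\le4\mathcal E$. ∎

*Proof of Theorem 4.2.* For the lower bound, apply Proposition 3.5 with $\varepsilon_t=\mathbf 1_{[\delta,T]}(t)/(w(t)(v+t))$. Then let $\delta\to0$ and $T\to\infty$. The value of $G(t^\alpha)$ follows from $\int_0^\infty t^\alpha(1+t)^{-2}dt=\pi\alpha/\sin\pi\alpha$ for $|\alpha|<1$. This integral diverges for $|\alpha|\ge1$.

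*General weights.* Let $g=a_k$ on $[t_k,t_{k+1})$. For $v\in[t_j,t_{j+1})$,

$$
S_j\le\frac2v\int_0^vg(t)\,dt+2\int_v^\infty\frac{g(t)}t\,dt.
$$

Muckenhoupt (1972) proved that, for nonnegative $h$ and weights $U,V$,

$$
\int_0^\infty U(v)\Big(\int_0^vh\Big)^2dv\le4\sup_v\Big(\int_v^\infty U\int_0^v\frac1V\Big)\int_0^\infty Vh^2.
$$

The same holds with $\int_0^v$ and $\int_v^\infty$ interchanged. Apply the first form with $(U,V,h)=(w/t^2,w,g)$ and the second with $(w,wt^2,g/t)$. Both suprema are at most $16G(w)$.

Theorem 3.8 now gives the upper bound. Passing to octave averages costs a factor $\Delta$ on each side.

*Power weights.* Let $0<\alpha<1$ and assume $\int t^\alpha\varepsilon_t^2dt<\infty$. Define

$$
\Gamma(t)=\int_t^\infty\varepsilon_r^2\,dr-2D(t),\qquad V(t)=W_2(\hat p_t,q(t)).
$$

By (8), $\Gamma$ is non-increasing, and by (3) it vanishes for $t\ge T$. Let $\lambda=-d\Gamma$. Then

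$$
\Lambda:=\int r^\alpha d\lambda(r)=\alpha\int_0^\infty t^{\alpha-1}\Gamma(t)\,dt\le\int_0^\infty t^\alpha\varepsilon_t^2\,dt<\infty.
$$

By (8) and Lemma B.3(b), $V(t)\le V(s)+\sqrt{(t-s)(\Gamma(s)-\Gamma(t))}$ for $s<t$. Also $V(t_i)\le V_i\to0$ as $i\to-\infty$.

Put $\zeta=(1+\alpha)/2$. Sum the increments over a partition of $[t_i,t]$ and apply Cauchy–Schwarz with weights $r^{\pm\zeta}$. Refining the partition and letting $i\to-\infty$ gives

$$
V(t)^2\le\frac{t^{1-\zeta}}{1-\zeta}\int_{(0,t]}r^\zeta d\lambda(r),
\qquad\text{so}\qquad
\int_0^\infty t^{\alpha-2}V(t)^2dt\le\frac{4\Lambda}{(1-\alpha)^2}.
$$

For $\kappa>1$, Lemma B.3(a) and (c) give

$$
2\Phi(\kappa t)\le2D(t)+\frac{V(t)^2}{(\kappa-1)t}=\int_t^\infty\varepsilon_r^2\,dr-\Gamma(t)+\frac{V(t)^2}{(\kappa-1)t}.
$$

Integrate against $\alpha t^{\alpha-1}dt$ and use (3):

$$
\kappa^{-\alpha}\int t^\alpha\hat\varepsilon_t^2\,dt\le\int t^\alpha\varepsilon_t^2\,dt-\Lambda+\frac{4\alpha\Lambda}{(\kappa-1)(1-\alpha)^2}.
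$$

The last two terms cancel for $\kappa=\big(\frac{1+\alpha}{1-\alpha}\big)^2$. ∎

## B. Useful Lemmas

The first two lemmas are classical. We indicate why they need no regularity of $p$.

**Lemma B.1** (de Bruijn's identity; see Verdú, 2010). *Identity (3) holds whenever its left side is finite.*

*Proof.* Let $s>0$, $f_r=\nu_r/p_r$ and $\phi(x)=x\log x$. As $r$ decreases to $s$, $f_r(X_r)$ is a martingale. At stopping times, $\phi(f_r(X_r))$ lies between $-1/e$ and a conditional expectation of the integrable variable $\phi(f_s(X_s))$. These values are thus uniformly integrable.

Itô's formula and localization give

$$
\mathrm{KL}(\nu_s\|p_s)-\mathrm{KL}(\nu_t\|p_t)=\frac12\int_s^t\mathrm{FI}(\nu_r\|p_r)\,dr.
$$

As $t\to\infty$, $\mathrm{TV}(\nu_t,p_t)\to0$, so uniform integrability gives $\mathrm{KL}(\nu_t\|p_t)\to0$. The case $s=0$ follows from data processing and lower semicontinuity. ∎

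A *controlled Brownian motion* is a process $Z_r=Z_0+B_r+\int_0^ru$. Here $B$ is a Brownian motion in a filtration for which $Z_0$ is initially measurable and $u$ is progressively measurable.

**Lemma B.2** (Entropy and drift).

(i) *For $0<s<t\le T$,*
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_s\mid Y_t)\,\|\,\mathcal L(X_s\mid X_t=Y_t)\big)\le\frac12\int_s^t\varepsilon_r^2\,dr.$$

(ii) *For a controlled Brownian motion,*
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(Z_h\mid Z_0)\,\|\,\mathcal N(Z_0,hI_d)\big)\le\frac12\,\mathbb E\int_0^h|u|^2.$$

(iii) *A path law with finite entropy relative to Brownian motion with the same initial law is the law of a controlled Brownian motion. The entropy of its restriction to $[0,h]$ equals $\frac12\mathbb E\int_0^h|u|^2$.*

*Proof.* For (i), take a bounded continuous $g$ and put $\varphi(r,x)=\log\mathbb E[e^{g(X_s)}\mid X_r=x]$. This function is bounded, continuous for $r\ge s$ and smooth for $r>s$. It satisfies

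$$
\partial_r\varphi=\tfrac12\operatorname{tr}\nabla^2\varphi+\langle\nabla\log p_r,\nabla\varphi\rangle+\tfrac12|\nabla\varphi|^2.
$$

In the direction of sampling, the drift of $\varphi(r,Y_r)$ is therefore $\langle e_r,\nabla\varphi\rangle-\frac12|\nabla\varphi|^2\le\frac12|e_r|^2$. After localization,

$$
\mathbb E[g(Y_s)\mid Y_t]-\varphi(t,Y_t)\le\tfrac12\,\mathbb E\Big[\int_s^t|e_r|^2dr\,\Big|\,Y_t\Big].
$$

The Donsker–Varadhan formula, with a supremum over countably many $g$, proves (i). The same argument without the score term proves (ii). Part (iii) is due to Föllmer (1985); see Léonard (2012) for arbitrary initial laws. ∎

Part (b) of the next lemma is the proof of Talagrand's inequality in Lehec (2013). Parts (a) and (c) together are a form of the shifted composition rule of Altschuler & Chewi (2023).

**Lemma B.3** (Properties of the steering length).

(a) $\mathrm{KL}(\nu\|p_{s+h})\le\mathrm{KL}(\mu\|p_s)+\ell_h(\mu,\nu)^2/(2h)$.

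(b) $W_2(\mu*N_h,\nu)\le\ell_h(\mu,\nu)$.

(c) $\ell_h(\mu',\nu)\le W_2(\mu',\mu)+\ell_h(\mu,\nu)$.

(d) *If $\ell_h(\mu,\nu)/h>\ell_k(\nu,\nu')/k$, then $\ell_{h+k}(\mu,\nu')\le\ell_h(\mu,\nu)+\ell_k(\nu,\nu')$.*

*Proof.* Assume that the right sides are finite. Part (a) is the chain rule followed by data processing.

Interpolating a coupling by a Brownian bridge preserves its relative entropy. By Lemma B.2(ii) and (iii), $\ell_h(\mu,\nu)^2$ is therefore the infimum of $h\,\mathbb E\int_0^h|u|^2$ over controlled Brownian motions from $\mu$ to $\nu$.

For (b), couple $Z_h$ with $Z_0+B_h$ and apply Cauchy–Schwarz.

For (c), adjoin $Z_0'\sim\mu'$, optimally coupled to $Z_0$ and conditionally independent of everything else given $Z_0$. The control $u+(Z_0-Z_0')/h$ carries $Z_0'$ to $Z_h$. Apply Minkowski's inequality.

For (d), glue two nearly optimal couplings into a Markov chain and interpolate by Brownian bridges. Lemma B.2(iii) gives a control from $\mu$ to $\nu'$ with

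$$
\mathbb E\int_0^h|u|^2=\frac{x^2}h,\qquad\mathbb E\int_h^{h+k}|u|^2=\frac{y^2}k.
$$

Here $x$ and $y$ are arbitrarily close to the two lengths, so we may assume $x/h>y/k$.

Now postpone a fraction $\theta\in[0,1]$ of the first control. Use $(1-\theta)u$ on $[0,h]$, and use $u+\frac\theta k\int_0^hu$ on $[h,h+k]$. The new control is adapted and has the same endpoint. By Minkowski's inequality, its energy is at most

$$
\frac{(1-\theta)^2x^2}h+\frac{(y+\theta x)^2}k.
$$

Since $x/h>y/k$, we can choose $\theta\in[0,1]$ with $(1-\theta)x=h(x+y)/(h+k)$. The energy is then at most $(x+y)^2/(h+k)$, which proves (d). ∎
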